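\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\trace}{Tr}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Convexification of robust SVMs via chords]{Convexification of robust support vector machines via chords}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cepeda, G\'omez and Han obtained their conic loss for robust support vector machines from the convex hull of a quadratic epigraph in which a binary variable indicates the sign of an affine function. We give a short proof of their convex hull theorem. When a chord of the set is parametrized by the difference of its endpoints, the two sign constraints merge into one linear inequality, and the Cauchy--Schwarz inequality identifies the lowest chord. The argument needs no reduction to one dimension, gives both inclusions at once, and also applies to singular matrices. We also derive their semidefinite formulation with a single use of duality.

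\medskip
\noindent\textbf{Keywords}. Convex hull, sign indicators, 0-1 loss, support vector machine, semidefinite programming.
\end{abstract}

\maketitle

\section{Introduction}

Let $(\bm{x}_i,y_i)\in\R^p\times\{-1,1\}$, $i=1,\dots,n$, be a training sample and let $\lambda>0$. With the 0-1 loss, the support vector machine (SVM) of Cortes and Vapnik \cite{CV} is the mixed-integer problem
\begin{equation}\label{eq:svm}
\begin{aligned}
\min_{\bm{w}\in\R^p,\,\bm{z}\in\{0,1\}^n}\;&\|\bm{w}\|_2^2+\lambda\sum_{i=1}^n z_i\\
\text{s.t. }\;&(1-y_i\bm{x}_i^\top\bm{w})(1-z_i)\le 0, && i=1,\dots,n,\\
&(1-y_i\bm{x}_i^\top\bm{w})\,z_i\ge 0, && i=1,\dots,n.
\end{aligned}
\end{equation}
No point costs more than $\lambda$, which limits the influence of outliers. However, the problem is non-convex, and its big-M formulation \cite{Brooks} has a weak relaxation. Cepeda, G\'omez and Han \cite{CGH} strengthen the relaxation by convexifying the quadratic term together with the constraints of one data point. Their main theorem gives this convex hull in closed form. Their loss function and their semidefinite program (SDP) for training are both built on it.

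\subsection*{Convexification with indicator variables}
A convex constraint with one indicator variable defines a union of two convex sets, whose hull can be written with a copy of the variables for each set \cite{CS}. The work lies in eliminating the copies; see \cite{AG} for an example. If the indicator forces a variable to vanish, the outcome is the perspective reformulation \cite{FG,GL}. G\'omez and Neto \cite{GN} treat an indicator that discards a squared residual, and Modaresi, K{\i}l{\i}n\c{c} and Vielma \cite{MKV} treat split disjunctions on paraboloids. The work closest to \cite{CGH} is that of Choi, Cepeda, G\'omez and Han \cite{CCGH}, who allow many sign indicators when the quadratic has rank one.

\subsection*{Contributions and outline}
The two theorems below are those of \cite{CGH}; the contribution of this note lies in the proofs. Our proof of the main theorem \textit{(i)} works directly in $\R^p$, with no scalar lemma and no diagonalization; \textit{(ii)} derives the inequality through equivalences, so that its validity and convexity need no separate check; and \textit{(iii)} extends to singular matrices.

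We recall the earlier arguments in \S\ref{sec:existing} and prove the main theorem in \S\ref{sec:hull}. In \S\ref{sec:sdp}, which the main proof does not use, we shorten the derivation of the SDP.

\subsection*{Notation}
Bold letters stand for vectors and matrices. We write $[n]=\{1,\dots,n\}$, $\alpha_\pm=\max\{\pm\alpha,0\}$, $\alpha_\pm^2=(\alpha_\pm)^2$ and $\langle\bm{A},\bm{B}\rangle=\trace(\bm{A}^\top\bm{B})$, and $\conv(S)$ is the convex hull of $S$, without closure. The quotient $\alpha^2/0$ means $0$ for $\alpha=0$ and $+\infty$ for $\alpha\neq0$. Thus $\alpha_+^2/\beta=\sup_{s\ge0}(2s\alpha-s^2\beta)$ is lower semicontinuous and convex on $\R\times\R_+$. We set $0\cdot(+\infty)=+\infty$.

\section{The single-point set and existing proofs}\label{sec:existing}

Fix $\bm{x}\in\R^p\setminus\{\bm{0}\}$, $y\in\{-1,1\}$ and a symmetric matrix $\bm{Q}\succeq0$. Put
\[
\bm{a}=y\bm{x},\qquad r=r(\bm{w})=1-\bm{a}^\top\bm{w}.
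\]
The set studied in \cite{CGH} is
\[
W_Q=\left\{(\bm{w},z,t)\in\R^p\times\{0,1\}\times\R:\;
t\ge\bm{w}^\top\bm{Q}\bm{w},\;\; r(1-z)\le0,\;\; rz\ge0\right\}.
\]
Its \emph{sign constraints} require $r\le0$ when $z=0$ and $r\ge0$ when $z=1$. (For $\bm{x}=\bm{0}$ the set would already be convex.) We know of two earlier routes to $\conv(W_Q)$.

\subsection*{Reduction to a scalar set}
The proof in \cite{CGH} has two stages. The first is a lemma for $p=1$. There, a point is written as a convex combination of two endpoints, which are shifted, rescaled, and eliminated through a quadratic program with one equation and two sign constraints. The second stage changes coordinates by $\bm{Q}^{1/2}$ and by an orthogonal matrix adapted to $\bm{Q}^{-1/2}\bm{x}$. It then uses the fact that convexification commutes with adding the other $p-1$ squares, and transforms the result back.

\subsection*{Comparison of linear objectives}
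Up to an affine map, the scalar lemma is also the one-variable case of \cite[Propositions~2 and~3]{CCGH}. That argument starts from the formula, checks that it is valid and defines a convex set, and shows that every linear objective has the same infimum over this set as over the mixed-integer one. To reach $W_Q$ from there, the second stage is still needed.

\section{Convexification via chords}\label{sec:hull}

Like the scalar lemma of \cite{CGH}, we begin with convex combinations of two points. The difference is the choice of unknown: we use the direction of the chord in place of its endpoints. In this variable the cost has no linear term and the feasible region is a single halfspace, so the dimension plays no role.

\subsection{Computation of the convex hull}

The formula for $\gamma$ in \cite{CGH} presupposes that $\bm{Q}$ is invertible, and we state the theorem accordingly. Remark~\ref{rem:singular} covers all remaining $\bm{Q}\succeq0$.

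\begin{theorem}[{\cite[Theorem~1]{CGH}}]\label{thm:hull}
Let $\bm{Q}\succ0$ and $\gamma=1/(\bm{x}^\top\bm{Q}^{-1}\bm{x})$. Then $\gamma$ is the largest number for which $\bm{w}^\top\bm{Q}\bm{w}-\gamma r^2$ is convex in $\bm{w}$. The set $\conv(W_Q)$ is closed, and consists of the points with $0\le z\le1$ and
\begin{equation}\label{eq:hull}
t\ge\bm{w}^\top\bm{Q}\bm{w}+\gamma\,h(r,z),
\qquad\text{where}\quad
h(r,z):=\frac{r_+^2}{z}+\frac{r_-^2}{1-z}-r^2.
\end{equation}
\end{theorem}

\begin{proof}
By Cauchy--Schwarz, $\bm{v}^\top\bm{Q}\bm{v}\ge\gamma(\bm{a}^\top\bm{v})^2$ for all $\bm{v}$, with equality for multiples of $\bm{Q}^{-1}\bm{a}$. This proves the claim about $\gamma$, and shows that
\begin{equation}\label{eq:cs}
\min\left\{\bm{v}^\top\bm{Q}\bm{v}:\;\bm{a}^\top\bm{v}\ge m\right\}=\gamma m^2\qquad\text{for all }m\ge0.
\end{equation}

The slices $z=0$ and $z=1$ of $W_Q$ are nonempty and convex, so $\conv(W_Q)$ is the union of the chords from $(\bm{w}_0,0,t_0)\in W_Q$ to $(\bm{w}_1,1,t_1)\in W_Q$. No new points arise at binary $z$. This agrees with \eqref{eq:hull}, because there $h=0$ if the sign constraints hold and $h=+\infty$ otherwise.

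Now fix $\bm{w}$ and $0<z<1$. The solutions of $(1-z)\bm{w}_0+z\bm{w}_1=\bm{w}$ are
\[
\bm{w}_0=\bm{w}+z\bm{v},\qquad \bm{w}_1=\bm{w}-(1-z)\bm{v},\qquad\bm{v}\in\R^p.
\]
The sign constraints at the endpoints read $r-z\,\bm{a}^\top\bm{v}\le0\le r+(1-z)\,\bm{a}^\top\bm{v}$, that is,
\[
\bm{a}^\top\bm{v}\ge m,\qquad\text{where}\quad m:=\max\left\{\frac{r}{z},\,\frac{-r}{1-z}\right\}\ge0.
\]
For such a $\bm{v}$, the attainable values of $t=(1-z)t_0+zt_1$ are those with
\begin{equation}\label{eq:variance}
t\ge(1-z)\,\bm{w}_0^\top\bm{Q}\bm{w}_0+z\,\bm{w}_1^\top\bm{Q}\bm{w}_1
=\bm{w}^\top\bm{Q}\bm{w}+z(1-z)\,\bm{v}^\top\bm{Q}\bm{v},
\end{equation}
since the cross terms cancel. Hence, by \eqref{eq:cs},
\[
(\bm{w},z,t)\in\conv(W_Q)\iff t\ge\bm{w}^\top\bm{Q}\bm{w}+\gamma\,z(1-z)m^2.
\]
This is \eqref{eq:hull}, as $z(1-z)m^2$ equals $r^2/z-r^2$ for $r\ge0$ and $r^2/(1-z)-r^2$ for $r\le0$. The hull is closed because $h$ is lower semicontinuous.
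\end{proof}

\begin{remark}[Singular matrices]\label{rem:singular}
The inverse served only to find $\gamma\ge0$ such that $\bm{v}^\top\bm{Q}\bm{v}\ge\gamma(\bm{a}^\top\bm{v})^2$ for all $\bm{v}$, with equality at some $\bm{u}$ with $\bm{a}^\top\bm{u}>0$. Such a pair exists for every $\bm{Q}\succeq0$.

If $\bm{Q}\bm{u}=\bm{a}$ has a solution, then $\bm{a}^\top\bm{u}=\bm{u}^\top\bm{Q}\bm{u}>0$, and Cauchy--Schwarz gives $(\bm{a}^\top\bm{v})^2\le(\bm{a}^\top\bm{u})(\bm{v}^\top\bm{Q}\bm{v})$. The theorem and its proof hold with $\gamma=1/(\bm{a}^\top\bm{u})$.

Otherwise some $\bm{u}\in\ker\bm{Q}$ has $\bm{a}^\top\bm{u}>0$, and we take $\gamma=0$. The proof applies except for its last sentence. Thus \eqref{eq:hull} still describes the hull, whose closure is $\{(\bm{w},z,t):0\le z\le1,\ t\ge\bm{w}^\top\bm{Q}\bm{w}\}$.
\end{remark}

\subsection{Interpretation as a variance bound}

The ingredients of the proof are classical. Think of a chord as a random classifier, equal to $\bm{w}_1$ with probability $z$ and to $\bm{w}_0$ otherwise; Dong, Chen and Linderoth \cite{DCL} read relaxations of sparse regression in a similar way. The identity in \eqref{eq:variance} splits a second moment into a squared mean and a variance. The residual of the random classifier has mean $r$ and variance $z(1-z)(\bm{a}^\top\bm{v})^2$, and $h(r,z)$ is the least variance that the sign constraints allow. For $r>0$ this bound, $r^2(1-z)/z$, is Cantelli's one-sided Chebyshev inequality, and the lowest chord corresponds to its extremal two-point distribution; see \cite[\S1]{VBC}. The constant $\gamma$ is the least cost of one unit of residual variance.

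\section{The conic formulation via Lagrangian duality}\label{sec:sdp}

We return to \eqref{eq:svm} and write $r_i=1-y_i\bm{x}_i^\top\bm{w}$. The relaxation of \cite{CGH} adds one term from \eqref{eq:hull} for each point, with weights in the set
$\Gamma=\{\bm{\gamma}\in\R^n_+:\bm{I}-\sum_i\gamma_i\bm{x}_i\bm{x}_i^\top\succeq0\}$, so that the objective stays convex. The best weights solve
\begin{equation}\label{eq:maxmin}
\max_{\bm{\gamma}\in\Gamma}\;\inf_{\bm{w}\in\R^p,\,\bm{z}\in[0,1]^n}F_{\bm{\gamma}}(\bm{w},\bm{z}),
\end{equation}
where $F_{\bm{\gamma}}(\bm{w},\bm{z})=\|\bm{w}\|_2^2+\lambda\sum_iz_i+\sum_i\gamma_ih(r_i,z_i)$. The infimum equals the one over $\bm{z}\in(0,1)^n$, whether $0\cdot\infty$ is read as $0$ or as $+\infty$.

In \cite{CGH}, problem \eqref{eq:maxmin} is turned into an SDP by Sion's minimax theorem followed by conic duality; a similar minimax argument appears in \cite{DCL}. If one starts from the SDP, Slater's theorem alone suffices \cite[Theorem~28.2]{Rock}. It concerns minimizing $f$ over a convex set $D$ subject to $g_i\le0$, $i\in[n]$, where $f$ and the $g_i$ are finite and convex on $D$. If the optimal value is finite and all $g_i$ are negative at some interior point of $D$, then that value equals $\max_{\bm{\gamma}\ge\bm{0}}\inf_D(f+\sum_i\gamma_ig_i)$, and the maximum is attained.

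\begin{theorem}[{\cite[Theorem~2]{CGH}}]\label{thm:sdp}
Problem \eqref{eq:maxmin} has the same optimal value as
\begin{subequations}\label{eq:sdp}
\begin{align}
\min_{\bm{w},\bm{z},\bm{W}}\;&\trace(\bm{W})+\lambda\sum_{i=1}^nz_i\\
\text{s.t. }\;&\bm{x}_i^\top\bm{W}\bm{x}_i-2y_i\bm{x}_i^\top\bm{w}+1\ge\frac{(r_i)_+^2}{z_i}+\frac{(r_i)_-^2}{1-z_i}\quad\forall i\in[n]\label{eq:sdp_point}\\
&\begin{pmatrix}1&\bm{w}^\top\\ \bm{w}&\bm{W}\end{pmatrix}\succeq0,\quad\bm{z}\in[0,1]^n.\label{eq:sdp_domain}
\end{align}
\end{subequations}
Both values are attained. If $\bm{\gamma}^*$ solves \eqref{eq:maxmin} and $(\bm{w}^*,\bm{z}^*,\bm{W}^*)$ solves \eqref{eq:sdp}, then $(\bm{w}^*,\bm{z}^*)$ minimizes $F_{\bm{\gamma}^*}$.
\end{theorem}

\begin{proof}
A point with $\bm{x}_i=\bm{0}$ decouples from the others and adds $\lambda$ to both values, with $z_i=1$ and any $\gamma_i\ge\lambda$. So assume that all $\bm{x}_i\ne\bm{0}$.

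Let $D$ be the convex set on which \eqref{eq:sdp_domain} holds and the right-hand sides of \eqref{eq:sdp_point} are finite. Write $\bm{V}=\bm{W}-\bm{w}\bm{w}^\top$. The matrix constraint says $\bm{V}\succeq0$, and the right side of \eqref{eq:sdp_point} minus the left side is $h(r_i,z_i)-\bm{x}_i^\top\bm{V}\bm{x}_i$. With multipliers $\bm{\gamma}\ge\bm{0}$ for \eqref{eq:sdp_point}, the Lagrangian is therefore
\begin{equation}\label{eq:lagrangian}
F_{\bm{\gamma}}(\bm{w},\bm{z})+\Big\langle\bm{I}-\sum_{i=1}^n\gamma_i\bm{x}_i\bm{x}_i^\top,\;\bm{V}\Big\rangle.
\end{equation}
The infimum of the second term over $\bm{V}\succeq0$ is $0$ if $\bm{\gamma}\in\Gamma$ and $-\infty$ otherwise. Thus \eqref{eq:maxmin} is the Lagrangian dual of \eqref{eq:sdp}.

The interior point $\bm{w}=\bm{0}$, $z_i=1/2$, $\bm{W}=c\bm{I}$ of $D$ satisfies \eqref{eq:sdp_point} strictly for large $c$. The minimum in \eqref{eq:sdp} is attained, since the feasible set is closed and a bound on $\trace(\bm{W})$ bounds both $\bm{W}$ and $\bm{w}$. Slater's theorem now gives equality of the values and attainment in \eqref{eq:maxmin}. Finally, at optimal solutions, $F_{\bm{\gamma}^*}(\bm{w}^*,\bm{z}^*)$ is at most \eqref{eq:lagrangian}, which by feasibility is at most the common value $\inf F_{\bm{\gamma}^*}$.
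\end{proof}

\section{Conclusions}
The convex hull theorem of \cite{CGH} amounts to finding the shortest vector in a halfspace. The two quotients in its formula come from the two lower bounds on $\bm{a}^\top\bm{v}$, and $\gamma$ is the constant in the Cauchy--Schwarz inequality. The problem of choosing the best weights for the whole sample is the Lagrangian dual of the training SDP.

\end{document}
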